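\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\algo}{\textsc{GWD}}

\title{A Sharp Threshold for Learning Gaussian Graphical Models\\
from Glauber Dynamics in Any Scan Order}
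\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian graphical model on $p$ nodes with degrees at most $d$ and normalized edge strengths at least $\kappa$, observed through one trajectory of Glauber dynamics. For the random scan, Tirukkonda and Dasarathy recover the graph from $\widetilde O(pd^4/\kappa^2)$ updates, or from $\widetilde O(pd^2/\kappa^2)$ updates with a logarithmic dependence on the conditioning and the initialization. We give an estimator that improves both bounds and depends on neither quantity. It also applies when the nodes are visited in a fixed order, or in an arbitrary preassigned order that changes from sweep to sweep. When $\kappa$ is small relative to the degree, we determine the minimax number of updates together with its leading constant:
\[
N^\star=\frac{p}{\kappa^2}\Bigl(\sqrt{2\log p}+\sqrt{\log(pd)}\Bigr)^2 .
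\]
With $(1+\epsilon)N^\star$ updates the estimator succeeds for every precision matrix and every initialization. With $(1-\epsilon)N^\star$ updates the worst-case error of every estimator tends to one. The threshold is the same for all of these scans, although the model class contains chains that mix arbitrarily slowly.
\end{abstract}

\section{Introduction}\label{sec:intro}

The graph of a Gaussian graphical model (GGM) records which off-diagonal entries of its precision matrix are nonzero. We consider the problem of finding this graph from one run of the Gibbs sampler, or Glauber dynamics, which resamples a single coordinate at each step. The difficulty is measured by the dimension $p$, the maximum degree $d$, and a lower bound $\kappa$ on the normalized edge strengths. These parameters place no bound on the mixing time, so the problem cannot be reduced to independent sampling by waiting.

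For the random scan, Shen, Wu, Majid and Moitra~\cite{SWMM26} gave a polynomial-time estimator that uses $O(pd^3\kappa^{-5}\log p)$ updates, and showed that $\Omega(p\kappa^{-2}\log p)$ updates are necessary. Tirukkonda and Dasarathy~\cite{TD26} reached the optimal power of $\kappa$ with two exhaustive-search procedures. At error probability $\delta$, their \textsc{LS-DuNeS} and \textsc{AU-DuNeS} use, respectively,
\begin{equation}\label{eq:old}
O\Bigl(\frac{pd^2}{\kappa^2}\log\frac{p\,\rho_{2d}\,(E_0+1)}{\kappa\delta}\Bigr)
\qquad\text{and}\qquad
O\Bigl(\frac{pd^4}{\kappa^2}\log\frac{p}{\kappa\delta}\Bigr)
\end{equation}
updates. Here $\rho_{2d}\ge1$ is a local condition number and $E_0$ is the energy of the initial state.

These results leave two questions. The first is how many updates are really needed. The second is whether the randomness of the scan is essential, since Gibbs samplers are often run in a fixed order. Both analyses in~\cite{TD26} depend on it. \textsc{AU-DuNeS} waits for the update pattern $i,i,j,i$ within a tested set, which never appears when each sweep is a permutation. The analysis of \textsc{LS-DuNeS} needs every tested coordinate to be, frequently, the last one refreshed before node $i$. In a fixed order only one coordinate has this property.

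We address both questions with one estimator, Greedy-Weight Debiasing (\algo{}). It fits a sparse regression at the updates of each node and corrects each coefficient by a weighted sum of residuals. The weights are chosen one at a time to minimize an exponential potential. As a result, the search over neighborhoods costs only a lower-order term. Our contributions are the following.
\begin{itemize}
\item \textbf{A smaller uniform horizon.} For the random scan, \algo{} recovers the graph from
\[
O\Bigl(\frac{p}{\kappa^2}\log\frac p\delta+\frac{pd\log(2d)}{\kappa}\log\frac{p}{\kappa\delta}\Bigr)
\]
updates, for every precision matrix in the class and every initialization (Theorem~\ref{thm:main}). No relation between $p$, $d$ and $\kappa$ is needed beyond the condition $p\ge2d+1$ of~\cite{TD26}.
\item \textbf{Arbitrary scan orders.} If the sweeps are arbitrary permutations, chosen independently of the noise, the same theorem gives the horizon
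\[
O\Bigl(\frac{pd}{\kappa^2}\log\frac p\delta+\frac{pd^{3/2}}{\kappa}\log\frac{p}{\kappa\delta}\Bigr).
\]
This also improves on both bounds in~\eqref{eq:old}.
\item \textbf{The exact constant.} As $p\to\infty$, the minimax error drops from one to zero at $(1+o(1))N^\star$ updates (Theorem~\ref{thm:sharp}). We prove this for the random scan if $\kappa d\log(2d)\to0$, for every fixed order if $\kappa d^{5/2}\to0$, and for every sequence of permutations if $d=o(\log(1/\kappa))$. When $d=p^{o(1)}$, the threshold is $(3+2\sqrt2+o(1))\,p\kappa^{-2}\log p$.
\end{itemize}
The conditions in the last item concern only the lower bound $\kappa$. The model may also have strong edges, and its precision matrix may be arbitrarily close to singular.

\paragraph{Paper organization.}
Sections~\ref{sec:related} and~\ref{sec:setup} cover earlier work and the model. Section~\ref{sec:regen} isolates the one property of the scan that we use. Section~\ref{sec:algo} constructs \algo{} and states its guarantee, and Section~\ref{sec:sharp} states the sharp threshold. Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendices.

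\section{Related Work}\label{sec:related}

\paragraph{Structure learning from independent samples.}
Without conditioning assumptions, $\Omega(\kappa^{-2}\log p)$ independent samples are necessary~\cite{WWR10}, and the DICE estimator of Misra, Vuffray and Lokhov~\cite{MVL20} uses $O(d\kappa^{-2}\log p)$. We follow DICE in estimating conditional variances by best-subset regression. Thresholds that are a sum of two square roots are familiar from support recovery in the Gaussian sequence model~\cite{BNST18,GS20}. Our lower bound uses a swap argument of the kind known for block models~\cite{ABH16}.

\paragraph{Structure learning from dynamics.}
The subject began with Ising models~\cite{BGS18}, and the Gaussian case was taken up in~\cite{TRD25,SWMM26,TD26}. The closest work is~\cite{TD26}. We adopt its model class and its regression at the update times of a node, and our regeneration property is a multi-sweep version of its regenerated rows. Rescaling the coordinates by variances estimated from an initial piece of the trajectory appears in~\cite{SWMM26}.

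\paragraph{Scan order.}
Changing the scan can alter the mixing time of a Gibbs sampler by polynomial factors~\cite{HDMR16}, and the same holds for the convergence time of coordinate descent~\cite{SY21}. We use the classical link between Gaussian Gibbs sampling and the Gauss--Seidel iteration~\cite{RS97}. For the random scan we also use the Lyapunov function from Nesterov's analysis of randomized coordinate descent~\cite{Nes12}.

\paragraph{Regression on a dependent trajectory.}
Least squares can be analyzed without mixing through small-ball conditions~\cite{SMTJR18} and self-normalized inequalities~\cite{PKL04,APS11}. In dimension greater than one, the latter have no nontrivial scale-free form for general designs~\cite{CQRZ26}. Correcting a sparse fit by weighted residuals is the debiasing method of~\cite{ZZ14}. Predictable weights for adaptive data were introduced in~\cite{DMST18} and extended to sparse stable autoregressions in~\cite{DJM19}, with guarantees that involve the spectrum of the process. Our weights combine the method of mixtures~\cite{PKL04} with the greedy minimization of a pessimistic estimator~\cite{Rag88}. Adding noise so that data can be consulted twice is an idea from adaptive data analysis~\cite{DFHPRR15}.

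\section{Setup and Notation}\label{sec:setup}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $e_j$ for a coordinate vector. A vector is $s$-sparse if it has at most $s$ nonzero entries. The letter $C$ denotes a universal constant that may change between occurrences, while $C_1,C_2$ are fixed, sufficiently large universal constants.

\subsection{Gaussian Graphical Models}
A precision matrix $\Theta\succ0$ on $[p]$ has edge set $\Ecal=\{\{i,j\}:i\ne j,\ \Theta_{ij}\ne0\}$ and conditional variances $\sigma_i^2=1/\Theta_{ii}$. Its normalized entries $\widetilde\Theta_{ij}=\sigma_i\sigma_j\Theta_{ij}$ lie in $[-1,1]$. For $d\ge1$, $p\ge2d+1$ and $\kappa\in(0,1]$, the class $\Mcal(p,d,\kappa)$ consists of all $\Theta\succ0$ with degrees at most $d$ and $|\widetilde\Theta_{ij}|\ge\kappa$ on every edge.

\subsection{Glauber Dynamics and Scans}
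The chain starts at an arbitrary $X^{(0)}=x^{(0)}\in\Rbb^p$. At step $t$ only the coordinate $i=I^{(t)}$ changes, and it becomes
\begin{equation}\label{eq:update}
X_i^{(t)}=-\sum_{j\ne i}\frac{\Theta_{ij}}{\Theta_{ii}}X_j^{(t-1)}+\sigma_i\zeta^{(t)} .
\end{equation}
The innovations $\zeta^{(t)}$ are independent standard Gaussians, independent of the labels $I^{(t)}$. Time is divided into \emph{sweeps} of $p$ steps. We consider three kinds of label sequence.
\begin{itemize}
\item \emph{Random scan:} the labels are independent and uniform on $[p]$.
\item \emph{Permutation scan:} each sweep visits every node once. The orders are otherwise arbitrary, deterministic or random, and may differ between sweeps.
\item \emph{Systematic scan:} a permutation scan that uses the same order in every sweep.
\end{itemize}

\subsection{Structure Learning Problem}
An estimator sees the states and labels up to time $N$. It may be randomized, and it knows $p,d,\kappa$ and the kind of scan. For a given scan, the minimax error is
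\[
\err(N):=\inf_{\widehat\Ecal}\ \sup_{\Theta\in\Mcal(p,d,\kappa),\ x^{(0)}\in\Rbb^p}\Pbb_{\Theta,x^{(0)}}\bigl(\widehat\Ecal\ne\Ecal\bigr).
\]
In Sections~\ref{sec:regen} and~\ref{sec:algo} we fix $N$, $\delta\in(0,1)$ and $\epsilon\in(0,1]$, and put
\[
\eta:=\epsilon/40,\qquad L:=\log(N/\delta),\qquad \tau:=(N/\delta)^4 .
\]

\section{A Regeneration Property of Scans}\label{sec:regen}

To learn the influence of $j$ on $i$, we need coordinate $j$ to vary at the updates of $i$ in a way that the other coordinates do not explain. The scan enters our analysis only through this variation. We describe it by a lag $k$ and a loss factor $\gamma$, chosen as follows:
\begin{equation}\label{eq:kgamma}
\begin{array}{lll}
\text{random scan:} & k=\lceil C_1\epsilon^{-2}\log(2d)\rceil, & \gamma=1;\\[2pt]
\text{systematic scan:} & k=\lceil C_1\epsilon^{-2}d^3\rceil, & \gamma=1;\\[2pt]
\text{permutation scan:} & \text{any integer }k\ge3, & \gamma=1+32d/\log k.
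\end{array}
\end{equation}
A \emph{segment} is a block of $n\ge1$ consecutive sweeps within the first $N$ steps. Its row budget is $m:=\lfloor(1-\eta)n\rfloor$, and it is \emph{long} if
\begin{equation}\label{eq:long}
m\ge C_2\,kdL/\eta^2 .
\end{equation}
If a long segment exists, then $N\ge C_2pkd$; in particular $pk\le N$ and $\gamma\le N$. We write $t_i^{(1)}<t_i^{(2)}<\cdots$ for the update times of node $i$ from the start of the segment onward.

\begin{definition}[Fresh variance and regeneration]\label{def:regen}
Hold the labels fixed. For $i\ne j$ and $r>k$, put $t=t_i^{(r)}$, $t'=t_i^{(r-k)}$ and
\[
v_{ij}^{(r)}:=\sigma_j^{-2}\Var\bigl(X_j^{(t)}\bigm|X^{(t')},\ (X_l^{(t)})_{l\ne i,j}\bigr).
\]
This number depends only on $\Theta$ and the labels. The segment is \emph{regenerating} if it contains at least $m$ updates of every node and
\[
\sum_{r=k+1}^m\min\{1,\gamma v_{ij}^{(r)}\}\ge(1-\eta)m\qquad\text{for all }i\ne j .
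\]
\end{definition}

\begin{proposition}[Regeneration]\label{prop:regen}
Let $\Theta\succ0$ have degrees at most $d$, and choose $(k,\gamma)$ by~\eqref{eq:kgamma}. A long segment is regenerating with probability at least $1-2N^2/\tau$ over the labels.
\end{proposition}

Thus a coordinate regains nearly its full conditional variance after a number of sweeps that does not involve the spectrum of $\Theta$. The proof, in Appendix~\ref{app:regen}, identifies the fresh variance with the progress of coordinate descent along the reversed label sequence. The same identity shows that the random part of the trajectory has polynomial size, however large the initial state is.

\begin{lemma}[Fluctuations]\label{lem:fluct}
For any fixed labels, $\Var(X_l^{(t)}\mid X^{(t-T)})\le4T\sigma_l^2$.
\end{lemma}

\section{\algo{}}\label{sec:algo}

\subsection{Regression and Test Statistic}
Fix a segment. Suppose that before it starts we have scales $s_l$ with
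\begin{equation}\label{eq:scales}
\sigma_l\le s_l\le(1+\eta)\sigma_l\qquad(l\in[p]).
\end{equation}
For a node $i$ and $r\le m$, put $t=t_i^{(r)}$ and
\[
Y_i^{(r)}:=X_i^{(t)}/s_i,\qquad Z_i^{(r)}:=\sqrt\gamma\,\bigl(X_l^{(t-1)}/s_l\bigr)_{l\ne i}.
\]
Stacking these rows, we obtain from~\eqref{eq:update} that
\begin{equation}\label{eq:regression}
\bY_i=\bZ_i\theta_i+\xi_i,\qquad
\theta_{ij}=-\frac{\widetilde\Theta_{ij}}{\sqrt\gamma}\cdot\frac{s_j/\sigma_j}{s_i/\sigma_i}.
\end{equation}
Each entry of $\xi_i$ is $\mathcal N(0,\sigma_i^2/s_i^2)$ and is independent of everything before its update time. Let $\widehat\theta_i$ minimize $\norm{\bY_i-\bZ_i\theta}$ over $d$-sparse $\theta$, and let $h_i:=\widehat\theta_i-\theta_i$.

For each ordered pair $(i,j)$ we will construct a weight vector $w_{ij}\in\Rbb^m$ and a number $J_{ij}\in[0,m]$. The statistic pools the regressions at the two endpoints:
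\begin{equation}\label{eq:stat}
\Psi_{ij}:=\frac{U_{ij}+U_{ji}}{J_{ij}+J_{ji}},\qquad
U_{ij}:=J_{ij}\widehat\theta_{ij}+w_{ij}^\top(\bY_i-\bZ_i\widehat\theta_i).
\end{equation}
We set $\Psi_{ij}=0$ if the denominator vanishes. By~\eqref{eq:regression},
\begin{equation}\label{eq:decomp}
U_{ij}=J_{ij}\theta_{ij}+w_{ij}^\top\xi_i+\Delta_{ij}(h_i),
\qquad \Delta_{ij}(u):=J_{ij}u_j-w_{ij}^\top\bZ_iu .
\end{equation}
We therefore want predictable weights for which $\Delta_{ij}$ is small on sparse vectors and $J_{ij}$ is large compared with $\norm{w_{ij}}$.

\subsection{Choosing the Weights}\label{sec:weights}
Fix $(i,j)$ and omit these subscripts. The construction takes as input a \emph{sketch} $\bZ'$, which is a very rough approximation of $\bZ$. Put
\[
\Lambda:=\tau^{-5}\bZ'^\top\bZ'+\tau^{-1}I,\qquad R:=30kdL,\qquad \mu:=\frac{R}{\eta m}.
\]
Let $\pi$ be the law of the following random vector $u$. Choose $A\subseteq[p]\setminus\{i\}$ uniformly among sets of size $2d$, draw $u_A\sim\mathcal N(0,(\Lambda_{AA})^{-1})$, and set the other entries to zero. Define
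\begin{align*}
\phi_r(u)&:=\tfrac14\bigl(\alpha_ru_j-w_r\,u^\top Z^{(r)}\bigr)-\tfrac12\bigl(u^\top Z^{(r)}\bigr)^2-\tfrac12\alpha_ru_j^2+\mu(w_r^2-2\alpha_r),\\
\Phi_r&:=\int\exp\Bigl\{\sum_{r'\le r,\ r'\equiv r\ (\mathrm{mod}\ k)}\phi_{r'}(u)\Bigr\}\,\pi(du).
\end{align*}
For $r=1,\dots,m$ in turn, choose $(\alpha_r,w_r)\in[0,1]\times\Rbb$ to minimize $\Phi_r$. The function $\log\Phi_r$ is finite, strictly convex in $(\alpha_r,w_r)$ and coercive in $w_r$, so there is a unique minimizer. Finally, set $w_{ij}:=(w_r)_{r\le m}$ and $J_{ij}:=\sum_r\alpha_r$.

\begin{proposition}[Control of the weights and the fit]\label{prop:weights}
Fix the labels and initial state of a long regenerating segment, scales satisfying~\eqref{eq:scales}, a node $i$, and a deterministic sketch $\bZ'$. Outside an event of probability $2N/\tau$, the inequality $\norm{\bZ'-\bZ_i}_F\le\tau^2$ implies all of the following:
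\begin{enumerate}
\item[(a)] $2J_{ij}-\norm{w_{ij}}^2\ge(1-8\eta)m$ for all $j\ne i$;
\item[(b)] $|\Delta_{ij}(u)|\le C\sqrt{kdL/\eta}\,\norm{\bZ_iu}$ for all $j\ne i$ and all $2d$-sparse $u$;
\item[(c)] $\norm{\bZ_ih_i}^2\le2\xi_i^\top\bZ_ih_i\le CdL$.
\end{enumerate}
The constant $C$ does not depend on $C_2$.
\end{proposition}

The proof is in Appendix~\ref{app:weights}. An oracle could take $w_r$ to be the fresh Gaussian part of $Z_j^{(r)}$, and $\alpha_r$ to be its variance. A Gaussian integral shows that this choice controls the expected potential. The greedy choice does at least as well, and it requires no knowledge of $\Theta$.

\subsection{Finite-Sample Guarantee for \algo{}}
It remains to supply the scales and the sketch. The scales come from a short pilot segment. The sketch is the design matrix plus Gaussian noise of size $\tau$. By Lemma~\ref{lem:fluct}, this noise hides the innovations, so the sketch is nearly independent of them. It still reveals the possibly enormous contribution of the initial state. This is what removes the dependence on $E_0$ and $\rho_{2d}$.

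\begin{algorithm}[ht]
\caption{\algo{} with parameters $d,\kappa,\delta,\epsilon$ and $(k,\gamma)$ from~\eqref{eq:kgamma}}\label{alg}
\begin{algorithmic}[1]
\State Take the first $\lceil\eta N/p\rceil$ sweeps as the pilot segment, with row budget $m_0$. Take the remaining complete sweeps as the main segment, with row budget $m$. If some node has fewer updates than the budget in either segment, return $\emptyset$.
\State For each $i$, regress $X_i$ on the other coordinates over its first $m_0$ pilot updates. Let $\mathrm{RSS}_i$ be the least residual sum of squares over $d$-sparse fits, and set $s_i^2:=(1+\eta)\mathrm{RSS}_i/m_0$.
\State On the main segment compute $\bZ_i$, $\bY_i$, $\widehat\theta_i$ and $\bZ_i':=\bZ_i+\tau\mathbf G_i$, where the matrices $\mathbf G_i$ have independent standard Gaussian entries.
\State Compute $(w_{ij},J_{ij})$ with the sketch $\bZ_i'$, and then $\Psi_{ij}$ by~\eqref{eq:stat}.
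\State Return the pairs $\{i,j\}$ with $\displaystyle|\Psi_{ij}|>\sqrt{\frac{\log(4p^2/\delta)}{(1-8\eta)m}}+\frac{\eta\kappa}{\sqrt\gamma}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite-sample recovery]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$ and $\epsilon\in(0,1]$, and let the scan and $(k,\gamma)$ be as in any line of~\eqref{eq:kgamma}. Suppose that
\begin{equation}\label{eq:budget}
\frac Np\ \ge\ (1+\epsilon)\frac{\gamma}{\kappa^2}\Bigl(\sqrt{\log\tfrac{4p^2}{\delta}}+\sqrt{\log\tfrac{4pd}{\delta}}\Bigr)^2
+\frac{Cd}{\epsilon^3}\Bigl(k+\frac{\sqrt{k\gamma}}{\kappa}\Bigr)\log\frac N\delta .
\end{equation}
Then, for every $\Theta\in\Mcal(p,d,\kappa)$ and every $x^{(0)}\in\Rbb^p$, Algorithm~\ref{alg} returns $\Ecal$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Proposition~\ref{prop:weights}(b) and (c) make the last term of~\eqref{eq:decomp} negligible. Part (a) gives the remaining noise in $\Psi_{ij}$ a Gaussian tail bound with variance close to $1/(2m)$. A union bound over the non-edges and a separate one over the edges then produce the first term of~\eqref{eq:budget}.

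\begin{remark}[Explicit horizons]
The inequality $N\ge a+b\log(N/\delta)$ holds whenever $N\ge2a+2b\log(2b/\delta)$. Taking $\epsilon=1$, and $k=3$ for permutation scans, gives the two horizons stated in Section~\ref{sec:intro}. For the systematic scan we also obtain
\[
N=O\Bigl(\frac p{\kappa^2}\log\frac p\delta+p\Bigl(d^4+\frac{d^{5/2}}\kappa\Bigr)\log\frac p{\kappa\delta}\Bigr).
\]
\end{remark}

\begin{remark}[Removing the randomization]
Suppose that one further update is observed, at node $l$. Given the past, $X_l/s_l$ is then Gaussian with standard deviation at least $1/2$ on the event~\eqref{eq:scales}. The fractional part of $\tau X_l/s_l$ is therefore within total variation distance $O(1/\tau)$ of uniform, and its digits can generate the $\mathbf G_i$. So one extra update makes the estimator deterministic, as in~\cite{TD26}.
\end{remark}

\section{The Sharp Threshold}\label{sec:sharp}

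We now let $p\to\infty$, with $d$, $\kappa$ and the scan depending on $p$. Recall that
\[
N^\star=\frac{p}{\kappa^2}\Bigl(\sqrt{2\log p}+\sqrt{\log(pd)}\Bigr)^2 .
\]

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $N\ge(1+\epsilon)N^\star$, then $\err(N)\to0$ in each of the following cases:
\begin{itemize}
\item the scan is random and $\kappa d\log(2d)\to0$;
\item the scan is systematic and $\kappa d^{5/2}\to0$;
\item the scan is any permutation scan and $d=o(\log(1/\kappa))$.
\end{itemize}
\item[(b)] If $N\le(1-\epsilon)N^\star$ and $\kappa d\to0$, then $\err(N)\to1$ for the random scan and for every permutation scan. In particular, this applies in all three cases of (a).
\end{enumerate}
\end{theorem}

Part (a) follows from Theorem~\ref{thm:main}. For part (b), we draw a graph uniformly from a family with a fixed number of edges. Below the threshold, some true edge looks unusually weak and some non-edge looks unusually strong. Exchanging them increases the likelihood, so even the Bayes estimator fails. The details are in Appendix~\ref{app:sharp}.

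\section{Discussion}\label{sec:discussion}

In the regimes of Theorem~\ref{thm:sharp}, poor conditioning, a distant initial state and an unfavorable scan order cost nothing to first order. Indeed, the lower bound already holds for nearly diagonal precision matrices started at the origin.

Several questions remain. We do not claim that the second term of~\eqref{eq:budget} is optimal, and we do not determine the threshold for larger $\kappa$. For permutations that change between sweeps, we do not know whether the factor $\gamma$ reflects a real loss when $d\gg\log(1/\kappa)$. Our proof needs labels that are independent of the innovations, so it excludes state-dependent scans. Finally, \algo{} enumerates $p^{O(d)}$ supports, as do the procedures of~\cite{TD26}, and we make no improvement in running time.

\begin{thebibliography}{99}
\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
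\bibitem{ABH16} E.~Abbe, A.~Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{BGS18} G.~Bresler, D.~Gamarnik, and D.~Shah. Learning graphical models from the Glauber dynamics. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{BNST18} C.~Butucea, M.~Ndaoud, N.~Stepanova, and A.~Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 2018.
\bibitem{CQRZ26} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\bibitem{PKL04} V.~de~la Pe\~na, M.~Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 2004.
\bibitem{DJM19} Y.~Deshpande, A.~Javanmard, and M.~Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.
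\bibitem{DMST18} Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
\bibitem{DFHPRR15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{GS20} Z.~Gao and S.~Stoev. Fundamental limits of exact support recovery in high dimensions. arXiv:1811.05124.
\bibitem{HDMR16} B.~He, C.~De~Sa, I.~Mitliagkas, and C.~R\'e. Scan order in Gibbs sampling: models in which it matters and bounds on how much. \emph{NeurIPS}, 2016.
\bibitem{MVL20} S.~Misra, M.~Vuffray, and A.~Lokhov. Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}, 2020.
\bibitem{Nes12} Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 2012.
\bibitem{Rag88} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. System Sci.}, 1988.
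\bibitem{RS97} G.~Roberts and S.~Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. Roy. Statist. Soc. B}, 1997.
\bibitem{SWMM26} E.~Shen, T.~Wu, M.~Majid, and A.~Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.
\bibitem{SMTJR18} M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan, and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem{SY21} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.
\bibitem{TD26} V.~Tirukkonda and G.~Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.
\bibitem{TRD25} V.~Tirukkonda, A.~Rayas, and G.~Dasarathy. Local and mixing-based algorithms for Gaussian graphical model selection from Glauber dynamics. arXiv:2412.18594.
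\bibitem{WWR10} W.~Wang, M.~Wainwright, and K.~Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{ISIT}, 2010.
\bibitem{ZZ14} C.-H. Zhang and S.~Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. Roy. Statist. Soc. B}, 2014.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:regen}}\label{app:regen}

Dividing each coordinate by $\sigma_l$, we may assume in this appendix that $\Theta$ has unit diagonal. Then $|\Theta_{ll'}|\le1$ and $\norm\Theta\le d+1$. We first derive a formula for the fresh variance, and then bound it for each scan.

\subsection{The backward recursion}
Fix a window of $T$ steps ending at time $t$, and list its labels backward: $l_n:=I^{(t-n)}$ for $0\le n<T$. Given $q\in\Rbb^p$, define vectors $q_n,x_n$ and scalars $c_n$ by
\[
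q_0:=q,\quad x_0:=0,\qquad c_n:=e_{l_n}^\top q_n,\qquad q_{n+1}:=q_n-c_n\Theta e_{l_n},\qquad x_{n+1}:=x_n+c_ne_{l_n}.
\]
Then $q_n=q-\Theta x_n$ and $e_{l_n}^\top q_{n+1}=0$. An update of node $l$ maps $X$ to $(I-e_le_l^\top\Theta)X+\zeta e_l$. By induction,
\[
q^\top X^{(t)}=q_T^\top X^{(t-T)}+\sum_{n<T}c_n\zeta^{(t-n)},
\qquad\text{so}\qquad
D(q):=\Var\bigl(q^\top X^{(t)}\bigm|X^{(t-T)}\bigr)=\sum_{n<T}c_n^2 .
\]
Step $n$ increases $2q^\top x-x^\top\Theta x$ by exactly $c_n^2$. Hence
\begin{equation}\label{eq:energy}
\sum_{n'<n}c_{n'}^2=2q^\top x_n-x_n^\top\Theta x_n=x_n^\top\Theta x_n+2q_n^\top x_n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
By~\eqref{eq:energy} and Cauchy--Schwarz, $D(e_l)\le2e_l^\top x_T\le2\sqrt{T\,D(e_l)}$.
\end{proof}

From now on the window consists of the steps strictly between $t_i^{(r-k)}$ and $t_i^{(r)}$. A Gaussian conditional variance is the least variance of a linear residual, so
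\[
v:=v_{ij}^{(r)}\ \ge\ \inf\{D(q):e_j^\top q=1\}.
\]

\begin{lemma}[Comparison paths]\label{lem:path}
Let $T'\le T$. Let $y_0=e_j,y_1,\dots,y_{T'}=0$ be vectors such that $y_{n+1}$ and $y_n$ differ only in coordinate $l_n$, and put $g_n:=e_{l_n}^\top\Theta y_n$. Then $v\ge(\sum_{n<T'}g_n^2)^{-1}$.
\end{lemma}
\begin{proof}
Since $e_{l_n}^\top q_{n+1}=0$, we have $q_{n+1}^\top y_{n+1}=q_{n+1}^\top y_n=q_n^\top y_n-c_ng_n$. Summing gives $e_j^\top q=\sum_{n<T'}c_ng_n$. Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Permutation scans}
\begin{lemma}\label{lem:perm}
For a permutation scan and $k\ge3$, we have $v\ge(1+32d/\log k)^{-1}$.
\end{lemma}
\begin{proof}
Let $e_j^\top q=1$ and $D=D(q)$. The reversed window begins with an incomplete sweep, which we number $0$, followed by complete sweeps $1,\dots,k-1$. Let $a_\ell\ge0$ be such that $a_\ell^2$ is the sum of $c_n^2$ over sweep $\ell$, and let $A_\ell:=a_0+\dots+a_\ell$. Then $\sum_\ell a_\ell^2\le D$.

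Fix $2\le\ell\le k-1$, and let $n$ be the index immediately after the step with label $j$ in sweep $\ell$. Then $e_j^\top q_n=0$, so $e_j^\top\Theta x_n=1$. Cauchy--Schwarz in the $\Theta$ inner product gives $x_n^\top\Theta x_n\ge1$. No label repeats within a sweep, so $\norm{x_n}\le A_\ell$.

Each coordinate of $q_n$ was set to zero at its latest step, which lies in sweep $\ell-1$ or $\ell$. Since then it has changed only through steps at its neighbors, each time by at most the size of the step. The adjacency matrix has norm at most $d$, so $\norm{q_n}\le d(a_{\ell-1}+a_\ell)$. Now~\eqref{eq:energy} gives
\[
1-D\le2d\,(a_{\ell-1}+a_\ell)A_\ell .
\]
Divide by $\ell+1$ and sum over $2\le\ell\le k-1$. Hardy's inequality states that $\sum_{\ell\ge0}(A_\ell/(\ell+1))^2\le4\sum_{\ell\ge0}a_\ell^2$. With Cauchy--Schwarz it yields
\[
(1-D)H\le2d\cdot2\sqrt D\cdot2\sqrt D=8dD,\qquad H:=\sum_{\ell=3}^k\frac1\ell\ge\frac{\log k}4 .
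\]
Hence $D\ge(1+8d/H)^{-1}$.
\end{proof}

\subsection{Systematic scans}
\begin{lemma}\label{lem:sys}
For a systematic scan and $K:=k-1\ge1$, we have $v\ge(1+7\sqrt{d^3/K})^{-2}$.
\end{lemma}
\begin{proof}
Relabel the nodes so that the reversed window begins with $K$ repetitions of $1,\dots,p$. Write $\Theta=I+B+B^\top$ with $B$ strictly lower triangular, so that $\norm B\le d$. Define the Gauss--Seidel iterates by $u_0=e_j$ and $(I+B)u_{\ell+1}=-B^\top u_\ell$. Each coordinate step of this iteration lowers $u^\top\Theta u$ by the square of the step. The iterates are therefore bounded, and $\sum_\ell\norm{u_\ell-u_{\ell+1}}^2\le1$.

We need a bound on the iterates that does not involve the spectrum. For complex $|z|<1$, the series $\widehat u(z)=\sum_\ell z^\ell u_\ell$ satisfies $(I+B+zB^\top)\widehat u(z)=(I+B)e_j$. Moreover,
\[
\frac{2}{1-z}(I+B+zB^\top)=I+(B-B^\top)+\frac{1+z}{1-z}\,\Theta .
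\]
The Hermitian part of the right side is at least $I$, because $\operatorname{Re}\frac{1+z}{1-z}\ge0$. Hence $\norm{\widehat u(z)}\le2\sqrt{d+1}/|1-z|$. Apply Parseval's identity on the circle $|z|^2=K/(K+1)$, where $|z|^{2K}\ge1/e$ and the mean of $|1-z|^{-2}$ is $K+1$. This gives
\[
\sum_{\ell\le K}\norm{u_\ell}^2\le4e(d+1)(K+1)\le44dK .
\]

Put $\chi_\ell=1-\ell/K$. In Lemma~\ref{lem:path}, use the path that moves from $\chi_\ell u_\ell$ to $\chi_{\ell+1}u_{\ell+1}$ during repetition $\ell$, for $0\le\ell<K$. The values $g_n$ in that repetition form the vector
\[
\chi_{\ell+1}Bu_{\ell+1}+\chi_\ell(I+B^\top)u_\ell=\chi_\ell(u_\ell-u_{\ell+1})-K^{-1}Bu_{\ell+1}.
\]
By the triangle inequality, $(\sum_ng_n^2)^{1/2}\le1+(d/K)\sqrt{44dK}$.
\end{proof}

\subsection{The random scan}
\begin{lemma}\label{lem:rand}
Let $0<\beta\le1/4$, $K=\lceil3\beta^{-2}\log(2d)\rceil$ and $k\ge4K$. For the random scan, $\Ebb\min\{1,v\}\ge1-7\beta$.
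\end{lemma}
\begin{proof}
The window consists of $k$ independent excursions between updates of $i$, and the law of an excursion is invariant under reversal. The reversed labels are thus distributed as an i.i.d.\ uniform sequence $l_0,l_1,\dots$, cut just before the $k$th occurrence of $i$. Put $T'=2Kp$. By Chebyshev's inequality, the cut removes one of the first $T'$ terms with probability at most $1/(2K)\le\beta$. We construct a comparison path for the first $T'$ terms of the uncut sequence.

\emph{Step 1: the path.}
Let $V_n:=\{l_n,\dots,l_{T'-1}\}$. The event $j\in V_0$ has probability at least $1-e^{-2K}\ge1-\beta$, and we condition on it. Start from $y_0=e_j$. At step $n$, put $z_n:=e_{l_n}^\top(y_n-\Theta y_n)$ and replace coordinate $l_n$ by $(1-\beta_n)z_n$, where
\[
\beta_n:=\beta\ \text{ if }l_n\in V_{n+1},\qquad \beta_n:=1\ \text{ otherwise}.
\]
Then $y_n$ is supported on $V_n$, and $y_{T'}=0$. Let $E_n:=y_n^\top\Theta y_n$ and $W_n:=E_n+\norm{y_n}^2$. Expanding the squares gives
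\begin{equation}\label{eq:steps}
E_{n+1}-E_n=\beta_n^2z_n^2-g_n^2,\qquad
W_{n+1}-W_n=-2g_n\,e_{l_n}^\top y_n-2\beta_n(1-\beta_n)z_n^2 .
\end{equation}
In particular, $\sum_{n<T'}g_n^2\ge E_0=1$.

\emph{Step 2: the drift.}
The sigma algebras $\mathcal H_n=\sigma(l_0,\dots,l_{n-1},V_n)$ increase with $n$, and $y_n$ is $\mathcal H_n$-measurable. Given $\mathcal H_n$, the remaining labels are uniform among the sequences with range $V_n$. By symmetry of the labels, $l_n$ is uniform on $V_n$ and independent of the event $l_n\notin V_{n+1}$. At most $p$ of the remaining positions carry a label that occurs only once. By symmetry of the positions, this event has conditional probability at most $p/(T'-n)$. For $n<Kp$, that is at most $1/K\le\beta^2$.

Put $\omega_n:=\Ebb[z_n^2\mid\mathcal H_n]$. Since $2(1-\beta)(1-\beta^2)\ge1$, equation~\eqref{eq:steps} gives
\begin{equation}\label{eq:drift}
\Ebb[W_{n+1}-W_n\mid\mathcal H_n]\le-\frac{2E_n}{|V_n|}-\beta\omega_n\mathbf 1\{n<Kp\}.
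\end{equation}
Because $y_n$ is supported on $V_n$,
\[
\norm{y_n}^2-E_n=y_n^\top(y_n-\Theta y_n)\le\tfrac12\norm{y_n}^2+\tfrac12|V_n|\omega_n ,
\]
and so $W_n\le3E_n+|V_n|\omega_n$. For $n<Kp$ the drift in~\eqref{eq:drift} is therefore at most $-\beta W_n/p$. As $W_0=2$, we conclude that
\[
\Ebb W_{Kp}\le2e^{-\beta K},\qquad
\sum_{n<Kp}\Ebb\,\omega_n\le\frac2\beta,\qquad
\sum_{Kp\le n<T'}\Ebb\frac{E_n}{|V_n|}\le e^{-\beta K}.
\]

\emph{Step 3: the cost.}
For $n<Kp$ we have $\Ebb[\beta_n^2z_n^2\mid\mathcal H_n]\le2\beta^2\omega_n$. The first identity in~\eqref{eq:steps} then gives $\Ebb\sum_{n<Kp}g_n^2\le1+4\beta$. For $n\ge Kp$ we use
\[
\Ebb[g_n^2\mid\mathcal H_n]\le\frac{\norm{\Theta y_n}^2}{|V_n|}\le(d+1)\frac{E_n}{|V_n|}.
\]
These steps contribute at most $(d+1)e^{-\beta K}\le\beta$ in total. By Jensen's inequality, $(\sum_ng_n^2)^{-1}$ has conditional mean at least $1-5\beta$, and it lies in $[0,1]$. Lemma~\ref{lem:path} applies outside the two excluded events, each of probability at most $\beta$. The claim follows.
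\end{proof}

\subsection{Proof of Proposition~\ref{prop:regen}}
For permutation and systematic scans, Lemmas~\ref{lem:perm} and~\ref{lem:sys} give $\gamma v_{ij}^{(r)}\ge1-\eta/2$ for every $r>k$, provided $C_1$ is large. Since $k\le\eta m/2$, the segment is regenerating.

For the random scan, a Chernoff bound shows that a given node has fewer than $m$ updates with probability at most $e^{-\eta^2m/2}\le1/\tau$. Lemma~\ref{lem:rand} with $\beta=\eta/28$ gives $\Ebb\min\{1,v_{ij}^{(r)}\}\ge1-\eta/4$. Within a residue class of $r$ modulo $k$, these variables depend on disjoint sets of excursions and are independent. Each class has at least $m/k-2$ members in $(k,m]$. By Hoeffding's inequality and~\eqref{eq:long}, the average over a class is at least $1-\eta/2$ except with probability $1/\tau$. We have excluded at most $p+p^2k\le2N^2$ events, and $(1-\eta/2)(m-k)\ge(1-\eta)m$. \qed

\section{Proofs for \algo{}}

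\subsection{Proof of Proposition~\ref{prop:weights}}\label{app:weights}
We omit the subscript $i$. Let $\mathcal F_t$ be the history up to time $t$. For a fixed $j$, put
\[
a_r:=(1-2\eta)\min\{1,\gamma v_{ij}^{(r)}\}\ \text{ for }r>k,\qquad a_r:=0\ \text{ for }r\le k .
\]
Regeneration gives $\sum_ra_r\ge(1-3\eta)m$.

\emph{Step 1: one step of the potential.}
For $r\le k$, the choice $(\alpha_r,w_r)=(0,0)$ shows that $\Phi_r\le1$. For $r>k$ we claim that
\begin{equation}\label{eq:onestep}
\Ebb\bigl[\Phi_r\bigm|\mathcal F_{t^{(r-k)}}\bigr]\le\Phi_{r-k}\exp(-\mu a_r+4\mu^2).
\end{equation}
Condition on $\mathcal F_{t^{(r-k)}}$ and on the entries of $Z^{(r)}$ other than the $j$th. This fixes every term in the exponent of $\Phi_r$ except $\phi_r$. The entry $Z_j^{(r)}$ is then Gaussian with variance $\gamma v_{ij}^{(r)}\sigma_j^2/s_j^2\ge a_r$. We may represent it as $\sqrt{a_r}\,G$ plus an independent Gaussian, with $G\sim\mathcal N(0,1)$. Condition on that second summand too.

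The minimum that defines $\Phi_r$ is at most the value at $(\alpha_r,w_r)=(a_r,\sqrt{a_r}G)$. For this choice and a fixed $u$, put $b=\sqrt{a_r}u_j$, $\lambda=\sqrt{a_r}/4$ and $\nu=\mu a_r$. Then $u^\top Z^{(r)}=bG+c$ for a constant $c$, and
\[
\phi_r(u)=\lambda b-\lambda G(bG+c)-\tfrac12(bG+c)^2-\tfrac12b^2+\nu G^2-2\nu .
\]
By~\eqref{eq:long}, $\nu\le\mu\le\eta\le1/8$. Hence $Q:=1+b^2+2\lambda b-2\nu\ge(b+\lambda)^2+\frac12$. Integrating over $G$ gives
\[
\Ebb_Ge^{\phi_r(u)}
=Q^{-1/2}\exp\Bigl\{\frac{c^2}2\Bigl(\frac{(b+\lambda)^2}Q-1\Bigr)+\lambda b-\frac{b^2}2-2\nu\Bigr\}
\le Q^{-1/2}e^{\lambda b-b^2/2-2\nu}.
\]
Let $y=2\lambda b-2\nu$. We have $Q\ge1+\max\{y,-\frac12\}$, and $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. Therefore $\log Q\ge y-y^2$. Also $y^2\le b^2/2+8\nu^2$. It follows that $\Ebb_Ge^{\phi_r(u)}\le e^{-\nu+4\nu^2}$ for every $u$. Tonelli's theorem now gives~\eqref{eq:onestep}.

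Let $\mathcal C\subseteq[m]$ be a residue class modulo $k$, and let $\Phi_{\mathcal C}$ be the potential at its last index. Iterating~\eqref{eq:onestep} and applying Markov's inequality, we get
\begin{equation}\label{eq:upper}
\log\Phi_{\mathcal C}\le-\mu\sum_{r\in\mathcal C}a_r+4\mu^2|\mathcal C|+\log\tau
\end{equation}
for all $j$ and $\mathcal C$, except with probability $pk/\tau\le N/\tau$. From now on assume~\eqref{eq:upper} and $\norm{\bZ'-\bZ}_F\le\tau^2$.

\emph{Step 2: comparing $\Lambda$ with the design.}
Each of $\norm{\bZ u}^2$ and $\norm{\bZ'u}^2$ is at most twice the other plus $2\tau^4\norm u^2$. Consequently,
\begin{equation}\label{eq:sandwich}
\bZ^\top\bZ+mI\preceq3\tau^5\Lambda,\qquad
k\,u^\top\Lambda u\le\norm{\bZ u}^2+\norm u_\infty^2\quad\text{for $2d$-sparse }u .
\end{equation}
The second bound follows from $u^\top\Lambda u\le2\tau^{-5}\norm{\bZ u}^2+3\tau^{-1}\norm u^2$ and $6dk\le\tau$.

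\emph{Step 3: evaluating the potential.}
Put
\[
M_{\mathcal C}:=\Lambda+\sum_{r\in\mathcal C}\bigl(Z^{(r)}Z^{(r)\top}+\alpha_re_je_j^\top\bigr),\qquad
f_{\mathcal C}:=\sum_{r\in\mathcal C}\bigl(\alpha_re_j-w_rZ^{(r)}\bigr).
\]
Let $u\ne0$ be supported on a set $A$ of size $2d$. Keep only the component of $\pi$ indexed by $A$, and compute its Gaussian integral. This gives
\begin{align*}
\log\Phi_{\mathcal C}\ge{}&-2d\log p-\frac12\log\frac{\det(M_{\mathcal C})_{AA}}{\det\Lambda_{AA}}\\
&+\frac1{32}(f_{\mathcal C})_A^\top\bigl((M_{\mathcal C})_{AA}\bigr)^{-1}(f_{\mathcal C})_A+\mu\sum_{r\in\mathcal C}(w_r^2-2\alpha_r).
\end{align*}
By~\eqref{eq:sandwich}, half the log-determinant ratio is at most $d\log(1+3\tau^5)\le21dL$. The quadratic form is at least $(f_{\mathcal C}^\top u)^2/u^\top M_{\mathcal C}u$. Combine this with~\eqref{eq:upper} and sum over the $k$ classes. Since $\sum_{\mathcal C}f_{\mathcal C}^\top u=\Delta_j(u)$, Cauchy--Schwarz gives
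\begin{equation}\label{eq:key}
\frac{\Delta_j(u)^2}{32\bigl(k\,u^\top\Lambda u+\norm{\bZ u}^2+mu_j^2\bigr)}
\le\mu\Bigl(2J_j-\norm{w_j}^2-\sum_ra_r\Bigr)+4\mu^2m+R .
\end{equation}
Here $w_j$ and $J_j$ stand for $w_{ij}$ and $J_{ij}$. The left side is nonnegative, $R=\eta\mu m$ and $\mu\le\eta$. Hence $2J_j-\norm{w_j}^2\ge(1-3\eta)m-4\eta m-\eta m$, which is (a).

\emph{Step 4: proof of (b).}
Since $J_j\le m$, the right side of~\eqref{eq:key} is at most $3\mu m=3R/\eta$. Using~\eqref{eq:sandwich}, we find for all $j$ and all $2d$-sparse $u$ that
\begin{equation}\label{eq:delta}
|\Delta_j(u)|\le14\sqrt{R/\eta}\,\bigl(\norm{\bZ u}+\sqrt m\norm u_\infty\bigr).
\end{equation}
For $C_2$ large, $14\sqrt{R/\eta}\le\sqrt m/8$. By (a), $J_j\ge m/4$ and $\norm{w_j}^2\le2m$. Taking $j$ with $|u_j|=\norm u_\infty$ gives
\[
\frac m4\norm u_\infty\le\sqrt{2m}\norm{\bZ u}+\frac{\sqrt m}8\norm{\bZ u}+\frac m8\norm u_\infty .
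\]
Thus $\sqrt m\norm u_\infty\le13\norm{\bZ u}$. Substituting this into~\eqref{eq:delta} proves (b). With~\eqref{eq:sandwich}, it also shows that $u^\top\Lambda u\le170\norm{\bZ u}^2$ for $2d$-sparse $u$.

\emph{Step 5: proof of (c).}
We use~\cite[Theorem~1]{APS11} in the following form. Let the vectors $z_r$ be predictable, let $\xi_r$ be conditionally centered and $1$-sub-Gaussian, and let $V\succ0$ be deterministic. Put $\bar V=V+\sum_{r\le m}z_rz_r^\top$ and $f=\sum_{r\le m}\xi_rz_r$. Then, with probability at least $1-\delta'$,
\[
f^\top\bar V^{-1}f\le\log(\det\bar V/\det V)+2\log(1/\delta').
\]
Apply this for each $A$ of size $2d$, with $z_r=Z_A^{(r)}$, $V=\Lambda_{AA}$ and $\delta'=p^{-2d}/\tau$. Outside a further event of probability $1/\tau$, inequality~\eqref{eq:sandwich} and Step 4 give
\[
(\xi^\top\bZ u)^2\le CdL\bigl(u^\top\Lambda u+\norm{\bZ u}^2\bigr)\le CdL\norm{\bZ u}^2
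\]
for all $2d$-sparse $u$. The vector $h$ is $2d$-sparse, and the optimality of $\widehat\theta$ gives $\norm{\bZ h}^2\le2\xi^\top\bZ h$. Taking $u=h$ proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $C$ large, condition~\eqref{eq:budget} gives $m_0\ge\eta N/(2p)$ and $m\ge(1-3\eta)N/p$, and it makes both segments long. By Proposition~\ref{prop:regen}, both are regenerating except with probability $4N^2/\tau$. Fix such labels.

Consider either segment, with its initial state fixed and with fixed scales satisfying~\eqref{eq:scales}. Let $\bar\bZ_i:=\Ebb\bZ_i$. Lemma~\ref{lem:fluct} gives
\begin{equation}\label{eq:fluctZ}
\Ebb\norm{\bZ_i-\bar\bZ_i}_F^2\le4\gamma N\cdot N\le4N^3 ,
\end{equation}
because $\bZ_i$ has at most $N$ entries.

\emph{Step 1: the pilot.}
For the analysis only, apply Proposition~\ref{prop:weights} to the pilot with scales $\sigma_l$ and sketch $\bar\bZ_i$. By~\eqref{eq:fluctZ}, the condition on the sketch fails with probability at most $1/\tau$. Rescaling the covariates does not change a best-subset fit, so
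\[
\mathrm{RSS}_i/\sigma_i^2=\norm{\xi_i-\bZ_ih_i}^2\in\bigl[\norm{\xi_i}^2-CdL,\ \norm{\xi_i}^2\bigr]
\]
by part (c). The variable $\norm{\xi_i}^2$ is chi-squared with $m_0$ degrees of freedom. By~\eqref{eq:long}, it is within $\eta m_0/4$ of $m_0$ except with probability $1/\tau$, and $CdL\le\eta m_0/4$. Hence $\mathrm{RSS}_i/(m_0\sigma_i^2)$ is within $\eta/2$ of one, and the scales of Algorithm~\ref{alg} satisfy~\eqref{eq:scales}. We condition on a pilot trajectory for which this holds. The main segment then has a fixed initial state, fixed scales and fresh innovations.

\emph{Step 2: decoupling the sketch.}
The output is a fixed function of the trajectory and the sketches. Compare the algorithm with an ideal experiment that uses $\bZ_i'=\bar\bZ_i+\tau\mathbf G_i$ instead. Given the trajectory, the two families of sketches are Gaussian with covariance $\tau^2I$. Their total variation distance is at most $\tau^{-1}(\sum_i\norm{\bZ_i-\bar\bZ_i}_F^2)^{1/2}$. By~\eqref{eq:fluctZ}, the two error probabilities differ by at most $2N^2/\tau$. We work in the ideal experiment.

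There, $\Ebb\norm{\bZ_i'-\bZ_i}_F\le2\tau\sqrt N$. So $\norm{\bZ_i'-\bZ_i}_F\le\tau^2$ for all $i$, except with probability $2N^2/\tau$. Given the $\mathbf G_i$, the sketches are deterministic and the law of the trajectory is unchanged. Thus Proposition~\ref{prop:weights} applies, and each weight is determined before the innovation that it multiplies. Let $\mathcal A$ be the event that (a)--(c) hold at every node.

\emph{Step 3: the remainder.}
Fix a pair $\{i,j\}$, and write
\[
J:=J_{ij}+J_{ji},\qquad M:=w_{ij}^\top\xi_i+w_{ji}^\top\xi_j,\qquad V:=\norm{w_{ij}}^2+\norm{w_{ji}}^2,\qquad\kappa':=\kappa/\sqrt\gamma .
\]
On $\mathcal A$, part (a) gives $J-V/2\ge(1-8\eta)m$. By~\eqref{eq:decomp}, (b), (c) and~\eqref{eq:budget},
\begin{equation}\label{eq:remainder}
\Bigl|\Psi_{ij}-\frac{J_{ij}\theta_{ij}+J_{ji}\theta_{ji}}J-\frac MJ\Bigr|\le\frac{CdL\sqrt{k/\eta}}m\le\eta\kappa' .
\end{equation}
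The weighted mean in~\eqref{eq:remainder} vanishes on a non-edge. On an edge, \eqref{eq:regression} shows that $\theta_{ij}$ and $\theta_{ji}$ have the same sign and that each has absolute value at least $(1-\eta)\kappa'$. The same lower bound therefore holds for the weighted mean.

\emph{Step 4: the noise.}
The terms of $M$ occur at distinct times. Each is a predictable weight times a fresh centered Gaussian of variance at most one. Hence $\Ebb\exp(xM-x^2V/2)\le1$ for every real $x$. If $x>0$ and $M\ge xJ$, then on $\mathcal A$ this exponent is at least $x^2(J-V/2)\ge(1-8\eta)mx^2$. Treating $-M$ in the same way, we get
\[
\Pbb\bigl(\mathcal A\cap\{|M|\ge xJ\}\bigr)\le2\exp\{-(1-8\eta)mx^2\}.
\]
Define
\[
x_0:=\sqrt{\frac{\log(4p^2/\delta)}{(1-8\eta)m}},\qquad x_1:=\sqrt{\frac{\log(4pd/\delta)}{(1-8\eta)m}} .
\]
Use $x_0$ for the at most $p^2/2$ non-edges and $x_1$ for the at most $pd/2$ edges. These exceptional events have total probability at most $\delta/2$. Outside them, on $\mathcal A$, every non-edge has $|\Psi_{ij}|<x_0+\eta\kappa'$ and every edge has $|\Psi_{ij}|>(1-2\eta)\kappa'-x_1$.

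The threshold in Algorithm~\ref{alg} is $x_0+\eta\kappa'$, so the output is correct provided $x_0+x_1\le(1-3\eta)\kappa'$. This follows from the first term of~\eqref{eq:budget}, because
\[
(1-8\eta)(1-3\eta)^3(1+\epsilon)\ge(1-17\eta)(1+\epsilon)\ge1 .
\]
All the other excluded events, and the total variation term, add up to at most $CN^2/\tau\le C\delta/N^2\le\delta/2$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{Recovery above the threshold}
An estimator may discard data, so take $N=\lceil(1+\epsilon)N^\star\rceil$. Fix $\delta\in(0,1)$, and apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$. Here $\log(N/\delta)=O(\log p+\log(1/\kappa))$. It suffices to show that $\gamma\to1$ and that the second term of~\eqref{eq:budget}, divided by $\kappa^{-2}\log p$, tends to zero.

Put $x=\kappa d\log(2d)$ for the random scan and $x=\kappa d^{5/2}$ for the systematic scan. In both cases $\gamma=1$, and the ratio is $O(x+x\log(1/\kappa)/\log p)$. This tends to zero, since $x\to0$ and $\log(1/\kappa)\le\log(1/x)+3\log p$.

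For a permutation scan take $k=\lceil3/\kappa\rceil$. The hypothesis $d=o(\log(1/\kappa))$ gives $\gamma\to1$, and the ratio is $O(d\sqrt\kappa\log(1/\kappa))\to0$.

Thus $\limsup\err(N)\le\delta$ for every $\delta$, which proves (a). \qed

\subsection{Reductions for the lower bound}
Assume $\kappa d\to0$ and put $m:=\lceil(1-\epsilon/2)N^\star/p\rceil$, so that $\kappa^2m\asymp\log p$. We may give the estimator extra data. For a permutation scan, we fix the labels and reveal $m$ sweeps; all estimates below are uniform in the labels. For the random scan, we attach independent rate-one Poisson clocks to the nodes and reveal all updates in the time interval $[0,m]$. With probability tending to one, these include the first $N$ updates. In both settings, parts of the graph with no edges between them evolve independently.

Let $G$ be a graph with degrees at most $d$ and adjacency matrix $A_G$. Write $\Pbb_G$ for the law of the data when $x^{(0)}=0$ and $\Theta=I-\kappa A_G$. For large $p$ this matrix belongs to $\Mcal(p,d,\kappa)$. We regard $\zeta^{(t)}=(\Theta X^{(t)})_{I^{(t)}}$ as a function of the data.

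For a pair $e=\{i,j\}$, let $\mathcal T_e$ be the set of steps with label in $e$. For $t\in\mathcal T_e$, let $x_{e,t}$ be the current value of the endpoint that is not being updated. Define
\[
S_e:=\sum_{t\in\mathcal T_e}\zeta^{(t)}x_{e,t},\qquad Q_e:=\sum_{t\in\mathcal T_e}x_{e,t}^2 .
\]
Replacing $\Theta$ by $\Theta-b(e_ie_j^\top+e_je_i^\top)$ shifts the mean of update $t\in\mathcal T_e$ by $bx_{e,t}$ and changes no other transition. Its likelihood ratio is therefore
\begin{equation}\label{eq:LR}
\exp(bS_e-b^2Q_e/2).
\end{equation}
For changes on disjoint pairs, these ratios multiply.

\subsection{Atypical pairs}
\begin{lemma}\label{lem:atypical}
There is a sequence $\omega=\omega_p\to0$ for which the following holds, uniformly in $G$, in the nonempty family $\mathcal P$ of pairs, and in the real number $b$ with $b^2m\le\log|\mathcal P|$. With $\Pbb_G$-probability at least $p^{-o(1)}$, some $e\in\mathcal P$ satisfies
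\begin{equation}\label{eq:atypical}
|Q_e-2m|\le\omega m,\qquad |S_e-2bm|\le\omega\kappa m .
\end{equation}
\end{lemma}
\begin{proof}
Note that $b=O(\kappa)$. For $t\in\mathcal T_e$, let $\xi_{e,t}$ be the value of $\zeta$ at the latest update of the other endpoint, or zero if there was none. Split $\mathcal T_e$ into maximal runs of equal labels, and let $g_{e,t}$ be the length of the run containing $t$. Then $\xi_{e,t}$ is constant on each run, it vanishes on the first run, and different runs use different updates. Let $F_e$ be the event that~\eqref{eq:atypical} holds together with
\begin{equation}\label{eq:trunc}
\sum_{t\in\mathcal T_e}(x_{e,t}-\xi_{e,t})^2\le\omega m,\qquad
\sum_{t\in\mathcal T_e}(\xi_{e,t}^4+g_{e,t}^2)\le m/\omega .
\end{equation}

\emph{Step 1: the first moment.}
Let $\Pbb_e$ be the law with likelihood ratio~\eqref{eq:LR}, and let $\Theta_e$ be its precision matrix. For large $p$ we have $\Theta_e\succeq I/2$. Under $\Pbb_e$ and given the labels, every state is a centered Gaussian. By~\eqref{eq:energy}, its covariance is at most $\Theta_e^{-1}\preceq2I$.

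The innovation of $\Pbb_e$ at $t\in\mathcal T_e$ is $\zeta^{(t)}-bx_{e,t}$. Define $\xi'_{e,t}$ from these innovations in the same way as $\xi_{e,t}$. Given the labels, $x_{e,t}-\xi_{e,t}$ and $\xi_{e,t}-\xi'_{e,t}$ are centered Gaussians with variances at most $2\kappa^2d$ and $2b^2$. Both bounds tend to zero.

For a permutation scan, $|\mathcal T_e|=2m$ and $g_{e,t}\le2$. For Poisson clocks, $|\mathcal T_e|$ is Poisson with mean $2m$ and the labels in $\mathcal T_e$ are fair coin flips. In both cases $|\mathcal T_e|/(2m)\to1$ in probability, the first run has bounded mean length, and $\Ebb_e\sum_t(\xi_{e,t}^4+g_{e,t}^2)=O(m)$.

Given the labels, $\sum_t(\xi'_{e,t})^2$ has mean $|\mathcal T_e|$ minus the length of the first run, and variance at most $2\sum_tg_{e,t}$. It follows that $Q_e/(2m)\to1$ in $\Pbb_e$-probability. Finally, $S_e-bQ_e$ is a martingale sum with second moment $O(m)$, and $\sqrt m=o(\kappa m)$.

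These estimates are uniform in $G$, $e$ and $b$. We can therefore choose $\omega\to0$ so slowly that $\omega\ge\kappa^{1/3}$ and $\Pbb_e(F_e)\ge1/2$ for large $p$. On $F_e$, the ratio~\eqref{eq:LR} equals $\exp(b^2m+o(\log p))$. Hence
\begin{equation}\label{eq:first}
\Pbb_G(F_e)=e^{-b^2m}p^{o(1)} .
\end{equation}

\emph{Step 2: the second moment.}
For $e\ne e'$, let $Q_{ee'}:=\sum_{t\in\mathcal T_e\cap\mathcal T_{e'}}x_{e,t}x_{e',t}$. Under $\Pbb_G$, the variable
\begin{equation}\label{eq:pairLR}
\exp\bigl\{b(S_e+S_{e'})-\tfrac12b^2(Q_e+Q_{e'}+2Q_{ee'})\bigr\}
\end{equation}
has mean one. If the pairs are disjoint, then $Q_{ee'}=0$.

Otherwise write $e=\{i,j\}$ and $e'=\{i',j\}$, and put $\Xi:=\sum_{t:I^{(t)}=j}\xi_{e,t}\xi_{e',t}$. On $F_e\cap F_{e'}$, Cauchy--Schwarz gives $|Q_{ee'}-\Xi|\le C\sqrt\omega\,m$. Under $\Pbb_G$, condition on the labels and the innovations of node $i$. Then $\Xi$ is a linear combination of the independent innovations of node $i'$, so it is a centered Gaussian. By Cauchy--Schwarz within each run, its conditional variance is at most $\sum_{t:I^{(t)}=j}g_{e',t}\xi_{e,t}^2$. This quantity is determined by the conditioning, and by~\eqref{eq:trunc} it is at most $m/\omega$ on $F_e\cap F_{e'}$. Therefore, for large $p$,
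\[
\Pbb_G\bigl(F_e\cap F_{e'}\cap\{|\Xi|>\omega m\}\bigr)\le2e^{-\omega^3m/2}\le2e^{-\kappa m/2}\le p^{-4}\le e^{-2b^2m}.
\]
On the rest of $F_e\cap F_{e'}$ we have $Q_{ee'}=o(m)$.

Whenever $F_e\cap F_{e'}$ holds and $Q_{ee'}=o(m)$, the variable~\eqref{eq:pairLR} is at least $\exp(2b^2m-o(\log p))$. Markov's inequality now gives $\Pbb_G(F_e\cap F_{e'})\le e^{-2b^2m}p^{o(1)}$ for all $e\ne e'$. Combining this with~\eqref{eq:first} and $|\mathcal P|e^{-b^2m}\ge1$, we obtain
\[
\Pbb_G\Bigl(\bigcup_{e\in\mathcal P}F_e\Bigr)\ge\frac{\bigl(\sum_e\Pbb_G(F_e)\bigr)^2}{\sum_{e,e'}\Pbb_G(F_e\cap F_{e'})}\ge p^{-o(1)} .\qedhere
\]
\end{proof}

\subsection{Failure below the threshold}
Put $a=\epsilon/12$, $n=\lfloor p^{1-a}\rfloor$, $K=\lfloor p/n\rfloor$ and $d'=\min\{d,\lfloor n/8\rfloor\}$. Fix $K$ disjoint groups of $n$ nodes. Let $\mathfrak G$ be the family of graphs with degrees at most $d'$ and exactly $\lceil Knd'/8\rceil$ edges, each edge lying inside a group. Disjoint cliques on $d'+1$ nodes supply at least $nd'/4$ edges per group, so $\mathfrak G$ is nonempty.

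Fix $G\in\mathfrak G$. No group has more than $nd'/2$ edges, so at least $K/8$ groups have at least $nd'/16$ edges. Also, at least $K/3$ groups have at most $nd'/4$ edges. In a group of this second kind, at least $n/2$ nodes have degree below $d'$. Since $d'\le n/8$, those nodes span at least $n^2/16$ non-edges. Select two disjoint collections of $\lfloor K/8\rfloor$ groups, one of each kind, and put
\[
b_0:=\sqrt{\frac{\log(n^2/16)}m},\qquad b_1:=\sqrt{\frac{\log(nd'/16)}m}.
\]
In each group of the first collection, apply Lemma~\ref{lem:atypical} to the edges with $b=-b_1$. In each group of the second, apply it to the non-edges just described with $b=b_0$. The groups are independent, each succeeds with probability at least $p^{-o(1)}$, and $K\ge p^a/2$.

Hence, with probability $1-o(1)$ uniformly in $G$, we find an edge $e$ and a non-edge $e'$, in different groups, that satisfy~\eqref{eq:atypical} with $b=-b_1$ and $b=b_0$ respectively. The graph $G'=G-e+e'$ belongs to $\mathfrak G$. By~\eqref{eq:LR},
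\[
\log\frac{d\Pbb_{G'}}{d\Pbb_G}=\kappa(S_{e'}-S_e)-\frac{\kappa^2}2(Q_e+Q_{e'})
=2\kappa m\bigl(b_0+b_1-\kappa-o(\kappa)\bigr).
\]
For large $p$ we have $d'\ge dp^{-a}/10$. This gives $\log(nd'/16)\ge(1-3a)\log(pd)$, and also $\log(n^2/16)\ge(1-3a)\,2\log p$. Consequently,
\[
\frac{(b_0+b_1)^2}{\kappa^2}\ge(1-3a)\frac{N^\star}{pm}\longrightarrow\frac{1-\epsilon/4}{1-\epsilon/2}>1 ,
\]
so the log-likelihood ratio above is positive.

We have shown that, with probability $1-o(1)$, the true graph does not maximize the likelihood over $\mathfrak G$. Under the uniform prior on $\mathfrak G$, no estimator has a larger success probability than maximum likelihood. Every estimator therefore has average error $1-o(1)$, and $\err(N)\to1$. This proves (b). \qed

\end{document}
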